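\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{mycorr}{Corollary}
\newtheorem{mylem}{Lemma}
\newtheorem{myclaim}{Claim}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE \bf How Far the Truth Travels: Biased Information Providers\\ in Planar Layered Networks of Monotone Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a layered network in which a single bit is relayed by agents who are both information consumers and information providers. Each agent forms a decision from the reports that it receives, and publishes the decision through its own, possibly biased, binary channel. The channels act independently, but the reports are dependent because agents share providers. We assume that the network is planar, meaning that its layers can be drawn on concentric circles without crossing edges. We also assume that the decision rules are monotone, as those of ``graph-blind'' rational agents are.

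Our main theorem is that if every channel makes both kinds of error with probability at least $\eps$, then a network with at most $w$ agents per layer loses the bit within $w^{O(\ln(1/\eps))}$ layers. No homogeneity of the graph, the rules or the biases is required. For unbiased channels with a small error rate $r$, we match this bound on the square grid, up to the constant in the exponent, with AND, OR and copy rules that vary from agent to agent. On the same grid and at the same error rate, fully-biased channels carry the bit through $(1/r)^{\Theta(w)}$ layers. Full bias thus raises the reach from polynomial to exponential in $w$. We also obtain a polynomial mixing time for every attractive two-neighbor probabilistic cellular automaton on a ring with uniformly positive rates, however these rates vary in space and time.
\end{abstract}

\section{Introduction}\label{sec:intro}

News about an event usually reaches a user of a social network, or the fusion center of a sensor network, through intermediaries. Each intermediary is a rational-information-consumer (RIC) of the reports that it hears, and a biased-information-provider (BIP) to those who listen to it. We model the event as one bit and each provider as a binary channel. A provider is biased if its two error probabilities differ, and fully-biased if one of them is zero.

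Kesavareddigari and Eryilmaz~\cite{KE} analyzed one RIC with $n$ providers who observe the event independently. They showed that, at equal error rates, fully-biased providers are optimal and beat unbiased ones by a factor exponential in $n$. Their RIC is \emph{graph-blind}: it treats its providers as independent whether or not they are. They left open the effect of dependence, and what agents who are more aware of the network could achieve.

Our goal is to find what bias is worth when the providers themselves form a network. With independent providers, the error is exponentially small in $n$ for every informative channel, and bias affects only the exponent. In planar layered networks of monotone agents, we find that bias affects the order of growth itself: \emph{at a small error rate, the depth to which the truth can be carried is exponential in the width under full bias, and polynomial under every fixed partial bias.} Knowledge of the network does not help monotone agents past this limit.

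The problem is related to three lines of work: Information Fusion, Broadcasting on Networks, and Noisy Cellular Automata.

Information fusion supplies the optimal rule for conditionally independent reports~\cite{CV} and bounds on its error for asymmetric experts~\cite{KA}. These bounds do not apply when the providers listen to common sources.

Broadcasting on networks asks whether a bit survives many noisy layers. The general converse bounds count paths or use percolation~\cite{ES,PW}. On a grid of width $w$ with small noise, they exclude only depths exponential in $w$. Such depths are attainable on random and expander graphs~\cite{MMP1}. For the two-dimensional grid with one common rule, Makur, Mossel and Polyanskiy~\cite{MMP2} conjectured that the bit is always lost and proved it for AND and XOR; the preprint~\cite{Grid} treats every common gate. Our agents may all use different rules and channels.

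Among noisy automata, the closest earlier result is Gray's theorem~\cite{Gray}, that homogeneous attractive nearest-neighbor spin systems on the line with positive rates are ergodic. Later work covers further homogeneous systems~\cite{HMM,GM,MT}. In the other direction, Tsirelson~\cite{Tsi} stored a bit on a line with rules that vary in space and time and exchange the contents of neighboring sites, and G\'acs~\cite{Gacs} did so with a homogeneous rule on a large alphabet. To our knowledge, no subexponential bound on the memory time was known for planar monotone rules that vary arbitrarily in space and time.

Our contributions are the following.
\begin{itemize}
\item In every planar layered network of width $w$, with monotone rules and with both error probabilities of every channel at least $\eps$, the truth is lost within $w^{C\ln(1/\eps)}$ layers, where $C$ is absolute (cf. Theorem~\ref{thm:main}). This gives a quantitative, inhomogeneous, discrete-time counterpart of Gray's theorem (cf. Corollary~\ref{cor:pca}).
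\item On the square grid, at a small error rate $r$, the logarithm of the depth attainable with monotone rules is $\Theta(\ln w\cdot\ln\frac1r)$ for unbiased providers and $\Theta(w\ln\frac1r)$ for fully-biased ones (cf. Theorem~\ref{thm:gains}). The construction also shows that, for small noise, agent-dependent AND, OR and copy rules preserve a bit forever on the infinite grid (cf. Corollary~\ref{cor:infinite}).
\end{itemize}

We use several older ideas. Following the interfaces of step configurations, and changing the noise where two interfaces meet, is the idea of Gray's proof. Bounding the number of pivotal variables by Russo's formula~\cite{Russo} and the Cauchy--Schwarz inequality is familiar from the analysis of Boolean functions (e.g.,~\cite{OS}). Our constructions use a standard contour argument~\cite{Dur} and recursive majority~\cite{vN,Tsi}. The main new step is an inequality that compares, across all time scales, how many configurations a planar monotone network can keep distinct.

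Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:lower} proves the lower bound on the error probability, and Section~\ref{sec:gains} gives the matching constructions.

\section{System Model}\label{sec:model}

\noindent\textbf{Network of Providers and Consumers:} A source $\mathbf{s}$ holds a bit $X$ with priors $\rho_0\ge\rho_1>0$. The agents form layers $V_1,\dots,V_T$. The only parent of an agent in $V_1$ is $\mathbf{s}$. For $t\ge2$, an agent in $V_t$ has a nonempty set of parents in $V_{t-1}$. We call $T$ the \emph{depth} and $\max_t|V_t|$ the \emph{width}. An RIC at the destination $\mathbf{d}$ sees all the reports of $V_T$ and knows the entire system. Its least probability of error is $P_e$. Ignoring the reports gives error $\rho_1$, so $P_e\le\rho_1$.

\begin{mydef}[Planar Networks]
A layered network is \textbf{planar} if its layers can be placed, in order, on concentric circles, with every edge drawn in the annulus between its endpoints and no two edges crossing.
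\end{mydef}

This includes the networks drawn without crossings on parallel lines. Degrees need not be bounded. The \emph{grid of width $w$} is the planar network with agents $(x,t)$, where $x\in\mathbb{Z}/2w\mathbb{Z}$ and $x+t$ is even, and with parents $(x\pm1,t-1)$ for $t\ge2$.

\smallskip
\noindent\textbf{Decision Policies:} Agent $v$ computes a decision $D_v\in\{0,1\}$ as a function of the reports of its parents. The source reports $X$. A rule is \emph{monotone} if changing a report from $0$ to $1$ never changes the decision from $1$ to $0$. The rules may be designed with full knowledge of the network.

\smallskip
\noindent\textbf{Channel Bias and Error Rate:} Agent $v$ publishes a single report $Y_v$, with
\[
\alpha_v=P(Y_v=1\mid D_v=0),\qquad \beta_v=P(Y_v=0\mid D_v=1),\qquad \alpha_v+\beta_v\le1 .
\]
As in~\cite{KE}, its error rate is $r_v=\rho_0\alpha_v+\rho_1\beta_v$. At error rate $r$, the \emph{unbiased} channel is $(\alpha,\beta)=(r,r)$, and the \emph{fully-biased} S-channel is $(r/\rho_0,0)$.

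We realize the channels by noise variables $\omega_v\in\{0,1,*\}$, independent of each other and of $X$, with $P(\omega_v=1)=\alpha_v$ and $P(\omega_v=0)=\beta_v$. If $\omega_v=*$, then $v$ is \emph{open} and $Y_v=D_v$. Otherwise $v$ is \emph{closed} and $Y_v=\omega_v$. We write $\omega^{v\to b}$ for the noise with $\omega_v$ replaced by $b$, and similarly for a set of agents.

\section{Main Results}\label{sec:main}

\subsection{The Graph-Blind Rule and Fully-Biased Networks}

A graph-blind agent uses the true marginal laws of its parents' reports, but multiplies them as if the reports were independent. It decides $1$ exactly when
\begin{equation}\label{eq:blind}
\rho_1\prod_p P(Y_p=y_p\mid X=1)\ \ge\ \rho_0\prod_p P(Y_p=y_p\mid X=0).
\end{equation}
Suppose that all $\alpha_v,\beta_v>0$. If the rules of the earlier layers are monotone, then each $Y_p$ is nondecreasing in $X$ for fixed noise. Its likelihood ratio is then nondecreasing in $y_p$, so~\eqref{eq:blind} is monotone. By induction, a network of graph-blind RICs is a network of monotone agents.

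As a benchmark, we record a direct consequence of the percolation bound of~\cite{ES,PW}.

\begin{myprop}[Full bias in an arbitrary layered network]\label{prop:perc}
Fix the error rates $r_v$. Let $q$ be the probability that no directed path leads from $V_1$ to $V_T$ after each agent $v$ is deleted independently with probability $r_v/\rho_0$. For all biases and all rules, $P_e\ge\rho_1q$. With S-channels and the AND rule, $P_e\le\rho_0q$.
\end{myprop}

For equal priors the two bounds agree. If also $0<r_v<\frac12$, then~\eqref{eq:blind} is the AND rule in a network of S-channels. In that case fully-biased, graph-blind agents are optimal. The harder question is how much is lost under other biases.

\subsection{Impact of Partial Bias on Planar Networks}

\begin{mythm}[Two-sided errors erase the truth in polynomial depth]\label{thm:main}
There is an absolute constant $C$ with the following property. Consider a planar layered network of width at most $w$, where $w\ge2$, with monotone rules and with $\min\{\alpha_v,\beta_v\}\ge\eps>0$ for all $v$. Let
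\[
\delta_T:=\exp\Big(-\big\lfloor T/w^{C\ln(1/\eps)}\big\rfloor\Big).
\]
With probability at least $1-\delta_T$ over the noise, the reports of $V_T$ are the same for every choice of the decisions of $V_1$. Consequently, $P_e\ge\rho_1(1-\delta_T)$.
\end{mythm}

At a fixed $\eps$, such a network needs width polynomial in $T$ to carry the truth to depth $T$. Nearly full bias is also insufficient for exponential depth: reaching $T=e^{\Omega(w)}$ requires $\eps\le e^{-\Omega(w/\ln w)}$. Planarity cannot be dropped. If consecutive layers are completely connected, majority votes over unbiased channels fail with probability at most $(4r)^{w/2}$ per layer.

\begin{mycorr}[Mixing of inhomogeneous attractive automata]\label{cor:pca}
On a ring of $w\ge3$ binary sites, let site $i$ take the value $1$ at time $t+1$ with probability $p_{i,t}(y_i,y_{i+1})$, independently over $i$, where $y$ is the configuration at time $t$. Suppose that every $p_{i,t}$ is nondecreasing in both arguments and takes values in $[\eps,1-\eps]$. Then the laws at time $T$ from any two initial configurations are within $\delta_T$ in total variation.
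\end{mycorr}

\subsection{Gains of Full Bias on the Grid}

Give every agent of the grid of width $w$ the channel $(\alpha,\beta)$. The \emph{reach} $T^*(w;\alpha,\beta)$ is the largest depth at which some choice of monotone rules achieves $P_e\le\rho_1/2$.

\begin{mythm}[Exponential versus polynomial reach]\label{thm:gains}
There is an $r_0>0$, depending only on the priors, such that for all $w\ge3$ and all $r,\alpha,\beta\in(0,r_0]$,
\begin{align}
r^{-w/8}\ \le\ T^*(w;r/\rho_0,0)\ &\le\ r^{-w},\label{eq:full}\\
w^{\frac1{16}\ln(1/\max\{\alpha,\beta\})}\ \le\ T^*(w;\alpha,\beta)\ &\le\ w^{C\ln(1/\min\{\alpha,\beta\})}.\label{eq:partial}
\end{align}
The lower bound in~\eqref{eq:full} holds with the AND rule at every agent.
\end{mythm}

Taking $\alpha=\beta=\eps$ shows that, for small $\eps$, Theorem~\ref{thm:main} and Corollary~\ref{cor:pca} are sharp up to the value of $C$. The rules behind the lower bound in~\eqref{eq:partial} depend on the position of the agent. They also show that the restriction on the width in Theorem~\ref{thm:main} is necessary even for grids.

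\begin{mycorr}[Monotone broadcasting on the infinite grid]\label{cor:infinite}
Consider the grid $\{(x,t):|x|\le t,\ x+t\text{ even}\}$, with the source at $(0,0)$ and the channel $(\alpha,\beta)$ at every agent. If $\max\{\alpha,\beta\}$ is small enough, there is an assignment of AND, OR and copy rules under which $X$ can be recovered from every layer with error $O(\max\{\alpha,\beta\})$.
\end{mycorr}

\section{Lower Bound on Error Probability}\label{sec:lower}

We prove Theorem~\ref{thm:main} by counting the distinctions that the network preserves. If this count falls slowly, then most surviving distinctions pass through many single agents whose noise could have erased them. A second-moment bound shows that there cannot be so many such agents.

In this section we discard $\mathbf{s}$ and $\mathbf{d}$ and number the layers from $0$. All networks satisfy the hypotheses of Theorem~\ref{thm:main} with the same $w$ and $\eps$. Note that $\eps\le\frac12$.

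A \emph{state} of layer $t$ is a vector of decisions $\xi\in\{0,1\}^{V_t}$. It determines a state $\xi_s=F_{t,s}(\xi)$ of each layer $s\ge t$. The map $F_{t,s}$ preserves the coordinatewise order and depends only on the noise in layers $t,\dots,s-1$. Monotonicity of the rules gives the following fact.
\begin{itemize}
\item[(P)] If $\xi_{s+1}(y)=1$ and $\xi'_{s+1}(y)=0$, then $y$ has a parent $p$ with $\xi_s(p)=1$ and $\xi'_s(p)=0$.
\end{itemize}

A \emph{chain} is a monotone sequence of states, and a \emph{jump} is a pair of unequal consecutive terms. Define
\[
\Phi(h):=\sup\ \E\big[\text{number of jumps in the image of the chain under }F_{0,h}\big],
\]
where the supremum is over all networks and all chains in layer $0$. Then $\Phi(0)\le w$, and $\Phi$ is nonincreasing. By independence, $\Phi(h)$ also bounds the expected number of jumps under $F_{t,t+h}$ for a chain in layer $t$ that depends on the noise in earlier layers. Inserting states into a chain cannot reduce the number of jumps. It therefore suffices to take the supremum over \emph{maximal} chains, which go from all-$0$ to all-$1$ by changing one coordinate at a time.

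\subsection{A surviving distinction has a bottleneck}

Fix a maximal chain $\xi^0<\xi^1<\cdots$ in layer $0$. \emph{Class $i$} consists of the sets
\[
\Delta_i(t):=\{v\in V_t:\ L_t(v)=0,\ U_t(v)=1\},\qquad\text{where } L:=\xi^{i-1},\ U:=\xi^i .
\]
We call the class \emph{alive} in layer $t$ if $\Delta_i(t)\neq\emptyset$. Different classes are disjoint. By (P), every agent of class $i$ is reached from the single agent of $\Delta_i(0)$ by a directed path within the class.

On circle $t$, the agents of all the other classes lie in a single gap of $\Delta_i(t)$. To see this, join any two agents of $\Delta_i(t)$ by a curve within class $i$. Join any two agents of other classes by following their paths back to circle $0$ and crossing the inner disc. The two curves are disjoint and lie inside circle $t$, so their endpoints do not interleave.

We list $\Delta_i(t)=\{v_1,\dots,v_m\}$ counterclockwise, starting from that gap. If no other class is alive, we start from a fixed point of the circle. For $0\le j\le m$, define two states of layer $t$ that agree with $L_t$ and $U_t$ outside $\Delta_i(t)$:
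\[
A^j(v_l):=\one\{l>j\},\qquad B^j(v_l):=\one\{l\le j\}.
\]
Thus $(A^j)_j$ descends from $U_t$ to $L_t$, and $(B^j)_j$ ascends from $L_t$ to $U_t$. Let $K^A_i(t,s)$ and $K^B_i(t,s)$ be the numbers of jumps of their images in layer $s$. Both are positive if class $i$ is alive in layer $s$, and both are zero otherwise. The $A$-chains of all classes concatenate into one chain that depends only on the noise before layer $t$. So do the $B$-chains. Hence
\begin{equation}\label{eq:K}
\sum_i\E K^A_i(t,s)\le\Phi(s-t),\qquad \sum_i\E K^B_i(t,s)\le\Phi(s-t).
\end{equation}

For $1\le j\le m$, we call $(A^j,B^{j-1})$ a \emph{probe of type $0$} and $(A^{j-1},B^j)$ a \emph{probe of type $1$}. The \emph{cone} of a probe $(A,B)$ of type $b$ is
\[
\cone_s:=\{v\in\Delta_i(s):\ A_s(v)=B_s(v)=b\},\qquad s\ge t .
\]
In particular, $\cone_t=\{v_j\}$. Complementing all bits exchanges the two types.

\begin{myclaim}\label{claim:probe}
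If $K^A_i(t,s)=K^B_i(t,s)=1$, then some probe of type $0$ has $A_s=B_s=L_s$, or some probe of type $1$ has $A_s=B_s=U_s$.
\end{myclaim}
\begin{proof}
Each $A^j_s$ and $B^j_s$ equals $L_s$ or $U_s$. Choose $j$ with $A^{j-1}_s=U_s$ and $A^j_s=L_s$. If $B^{j-1}_s=L_s$, take $(A^j,B^{j-1})$. Otherwise $B^j_s=U_s$, and we take $(A^{j-1},B^j)$.
\end{proof}

Fix $h\ge0$ and $T>t+h$. Let $G_{i,t}$ be the event that
\begin{enumerate}
\item[(i)] class $i$ is alive in layer $T$;
\item[(ii)] $K^A_i(t,t+h)=K^B_i(t,t+h)=1$; and
\item[(iii)] some other class is alive in layer $t+h$.
\end{enumerate}

\begin{mylem}[Bottleneck]\label{lem:neck}
On $G_{i,t}$ there are a probe, of some type $b$, a layer $s\in[t,t+h]$ and an open agent $v$ such that $\cone_s=\{v\}$ and $|\cone_{s'}|\ge2$ for $s<s'\le t+h$. Moreover, under $\omega^{v\to b}$ the cone is empty in all these layers $s'$, and class $i$ is not alive in layer $T$.
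\end{mylem}
\begin{proof}
By Claim~\ref{claim:probe} and symmetry, we may assume that a probe $(A,B)$ of type $0$ has $A_{t+h}=B_{t+h}=L_{t+h}$. Its cone $\cone_s$ is exactly the set on which $U_s$ and $A_s\vee B_s$ differ.

By (iii), a path of another class runs from layer $t$ to layer $t+h$. Cut the annuli along it, and order each $\Delta_i(s)$ counterclockwise from the cut. In layer $t$ this is the order chosen above. Since edges do not cross,
\begin{equation}\label{eq:order}
y<y'\text{ in }\Delta_i(s+1),\text{ with respective parents }p,p'\in\Delta_i(s)\quad\Longrightarrow\quad p\le p'.
\end{equation}
It follows by induction that $A_s$ is nondecreasing along $\Delta_i(s)$. Indeed, suppose that $y<y'$, $A_{s+1}(y)=1$ and $A_{s+1}(y')=0$. Applying (P) to $(A,L)$ and to $(U,A)$ gives parents $p,p'\in\Delta_i(s)$ with $A_s(p)=1$ and $A_s(p')=0$, which contradicts~\eqref{eq:order}. Likewise, $B_s$ is nonincreasing along $\Delta_i(s)$.

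Next we show that, for $t\le s<t+h$,
\begin{equation}\label{eq:join}
|\cone_{s+1}|\ge2\quad\Longrightarrow\quad F_{s,s+1}(A_s\vee B_s)=A_{s+1}\vee B_{s+1}.
\end{equation}
The state $F_{s,s+1}(A_s\vee B_s)$ lies between $A_{s+1}\vee B_{s+1}$ and $U_{s+1}$, so we need only check agents $y\in\cone_{s+1}$. Take another $y'\in\cone_{s+1}$, and suppose that $y'>y$. By (P), $y'$ has a parent $p'\in\Delta_i(s)$ with $A_s(p')=0$. By~\eqref{eq:order}, $A_s$ then vanishes on all parents of $y$ in $\Delta_i(s)$. Outside $\Delta_i(s)$ we have $A_s=B_s$. So $A_s\vee B_s$ agrees with $B_s$ on every parent of $y$, and the decision of $y$ is $B_{s+1}(y)=0$. If $y'<y$, exchange the roles of $A$ and $B$. This proves~\eqref{eq:join}.

Let $s$ be the last layer in $[t,t+h]$ with $|\cone_s|\le1$. We claim that $\cone_s\ne\emptyset$. If $s=t+h$, then $\cone_s=\Delta_i(s)$, which is nonempty by (i). If $s<t+h$ and $\cone_s=\emptyset$, then $U_s=A_s\vee B_s$, and~\eqref{eq:join} gives $\cone_{s+1}=\emptyset$, a contradiction. So $\cone_s=\{v\}$.

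If $v$ were closed, $U_s$ and $A_s\vee B_s$ would produce the same reports. By~\eqref{eq:join}, $U$ would then follow $A\vee B$ through layer $t+h$, where $A\vee B=L$. The class would not be alive in layer $t+h+1$, contrary to (i). Hence $v$ is open. Changing $\omega_v$ to $0$ leaves the trajectories of $L$, $A$ and $B$ unchanged, and makes the reports of $U_s$ equal to those of $A_s\vee B_s$. The same argument now gives the last two assertions.
\end{proof}

\subsection{Few distinctions survive}

\begin{mylem}[Comparison across scales]\label{lem:rec}
For all $h\ge0$ and $n\ge1$,
\begin{equation}\label{eq:rec}
3\Phi(h+n)\le2\Phi(h)+1+\sum_{\tau}\left(\frac{72\,\tau\,\Phi(\tau-1)^2\,\Phi(h)}{\eps^2n}\right)^{1/3},
\end{equation}
where $\tau$ runs over the powers of two $1,2,4,\dots$ that are at most $h+1$.
\end{mylem}
\begin{proof}
Fix a network and a maximal chain, and put $T=h+n$. Let $f_i$ be the indicator that class $i$ is alive in layer $T$, and let $\varphi:=\sum_i\E f_i\le\Phi(h)$. Throughout, $t$ runs over $0,\dots,n-1$.

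\emph{Step 1: The events $G_{i,t}$ are frequent.} By~\eqref{eq:K},
\[
\sum_iP\big(f_i=1,\ K^A_i(t,t+h)\ge2\big)\le\Phi(h)-\varphi,
\]
and the same holds for $K^B_i$. At most one class can satisfy (i) and violate (iii). Therefore
\begin{equation}\label{eq:many}
\sum_iP(G_{i,t})\ge3\varphi-2\Phi(h)-1 .
\end{equation}
The intervals $I_{t,\tau}:=[\,t+\tau-1,\ \min\{t+2\tau-2,\,t+h\}\,]$ partition the layers $t,\dots,t+h$. Fix $\tau$, and let $H_{i,t}$ be the event that $G_{i,t}$ occurs and the conclusion of Lemma~\ref{lem:neck} holds with some $s\in I_{t,\tau}$. We will bound $\sum_{i,t}P(H_{i,t})$.

\emph{Step 2: There are few candidates for the bottleneck.} Fix $i$ and $t$. For an agent $v$ in a layer $s\in I_{t,\tau}$, call $(v,b)$ a \emph{candidate} if some probe of type $b$ from layer $t$ has these three properties:
\begin{itemize}
\item $\cone_s=\{v\}$;
\item under $\omega^{v\to*}$, its cone has at least two agents in every later layer of $I_{t,\tau}$;
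\item under $\omega^{v\to b}$, its cone is empty in every later layer of $I_{t,\tau}$.
\end{itemize}
Whether $(v,b)$ is a candidate does not depend on $\omega_v$. Call a candidate \emph{active} if $\omega_v\in\{*,b\}$.

A probe yields at most one active candidate, because after an active candidate its cone is never again a singleton within $I_{t,\tau}$. Two probes of the same type with the same images in layer $t+\tau-1$ yield the same candidates. Put
\[
K=K_{i,t}:=K^A_i(t,t+\tau-1)+K^B_i(t,t+\tau-1).
\]
The probes of each type have at most $K+1$ distinct pairs of images in that layer. If $K=0$ there are no candidates, and otherwise $K\ge2$. So there are at most $3K$ active candidates. By~\eqref{eq:K},
\begin{equation}\label{eq:sumK}
\sum_{i,t}\E K_{i,t}\le2n\Phi(\tau-1).
\end{equation}

\emph{Step 3: A second-moment bound.} Define
\[
\sigma_{v,b}:=\one\{\omega_v=*\}-\frac{P(\omega_v=*)}{P(\omega_v=b)}\,\one\{\omega_v=b\},\qquad
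Z_{i,t}:=K_{i,t}^{-1/2}\sum_{\text{candidates }(v,b)}\sigma_{v,b},
\]
where $K^{-1/2}$ is read as $0$ when $K=0$. Each $\sigma_{v,b}$ has mean zero, is at most $1/\eps$ in absolute value, and vanishes at inactive candidates. Hence $Z_{i,t}^2\le9K_{i,t}/\eps^2$.

Neither $K_{i,t}$ nor the candidacy of $(v,b)$ depends on $\omega_v$. So $Z_{i,t}$ has mean zero given the noise before layer $t+\tau-1$. It also depends only on the noise before layer $t+2\tau-1$. Thus $\E[Z_{i,t}Z_{i,t'}]=0$ whenever $|t-t'|\ge\tau$, and~\eqref{eq:sumK} gives
\begin{equation}\label{eq:second}
\sum_i\E\Big(\sum_tZ_{i,t}\Big)^2\le2\tau\sum_{i,t}\E Z_{i,t}^2\le\frac{36\,\tau n\,\Phi(\tau-1)}{\eps^2}.
\end{equation}

\emph{Step 4: Bottlenecks correlate $Z_{i,t}$ with survival.} Averaging each term over $\omega_v$,
\[
\E[f_iZ_{i,t}]=\E\Big[K_{i,t}^{-1/2}\sum_{\text{candidates }(v,b)}\one\{\omega_v=*\}\big(f_i(\omega)-f_i(\omega^{v\to b})\big)\Big].
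\]
Every term is nonnegative. Indeed, $v$ is an open agent of class $i$, so closing it leaves one of the trajectories $L,U$ unchanged and moves the other toward it. On $H_{i,t}$, the agent of Lemma~\ref{lem:neck} contributes $1$ to the inner sum. By the Cauchy--Schwarz inequality and~\eqref{eq:second},
\[
\sum_{i,t}\E\big[K_{i,t}^{-1/2}\one_{H_{i,t}}\big]\le\sum_i\E\Big[f_i\sum_tZ_{i,t}\Big]\le\frac6\eps\sqrt{\varphi\,\tau n\,\Phi(\tau-1)} .
\]
H\"older's inequality and~\eqref{eq:sumK} now give
\[
\sum_{i,t}P(H_{i,t})\le\Big(\sum_{i,t}\E\big[K_{i,t}^{-1/2}\one_{H_{i,t}}\big]\Big)^{2/3}\Big(\sum_{i,t}\E K_{i,t}\Big)^{1/3}
\le n\left(\frac{72\,\tau\,\Phi(\tau-1)^2\,\varphi}{\eps^2n}\right)^{1/3}.
\]
Sum this over $\tau$, compare with the sum of~\eqref{eq:many} over $t$, and use $\varphi\le\Phi(h)$ on the right. Taking the supremum over networks and chains proves~\eqref{eq:rec}.
\end{proof}

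\begin{mylem}[Polynomial decay]\label{lem:decay}
Let $\Lambda:=\lceil2^{32}/\eps^2\rceil$. For all $k\ge0$, $\ \Phi(\Lambda^k-1)\le u_k:=1.1+w(3/4)^k$.
\end{mylem}
\begin{proof}
The case $k=0$ is clear. Assume the bound up to $k$, and apply~\eqref{eq:rec} with $h=\Lambda^k-1$ and $n=\Lambda^{k+1}-\Lambda^k\ge\Lambda^{k+1}/2$. For $\tau\le\Lambda^k$ and $l=\lfloor\log_\Lambda\tau\rfloor$,
\[
\Phi(\tau-1)\le u_l\le(4/3)^{k-l}u_k\le\tfrac43\,(\Lambda^k/\tau)^{1/4}u_k .
\]
The sum in~\eqref{eq:rec} is therefore at most
\[
u_k\Big(\frac{256}{\eps^2\Lambda}\Big)^{1/3}\sum_\tau\Big(\frac{\tau}{\Lambda^k}\Big)^{1/6}\le\frac{2^{-8}\,u_k}{1-2^{-1/6}}\le\frac{u_k}{20}.
\]
Hence $3\Phi(\Lambda^{k+1}-1)\le2.05\,u_k+1\le3u_{k+1}$.
\end{proof}

\subsection{Erasing the last distinction}

Lemma~\ref{lem:neck} used a second class to cut the annuli. The last class may wind around them, so we now allow two agents to be changed.

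Let $L$ and $U$ be the all-$0$ and all-$1$ states of layer $0$. List all of $V_0=\{v_1,\dots,v_m\}$ counterclockwise, and define $A^j$, $B^j$ and the probes as before. Let $K^A$ and $K^B$ count the jumps of the two chains in layer $h$. Claim~\ref{claim:probe} holds unchanged. Let $R$ be the event that $L$ and $U$, and hence all states of layer $0$, produce the same reports in layer $h$.

\begin{mylem}[Two agents suffice]\label{lem:two}
If $K^A=K^B=1$, then $\omega^{Q\to b}\in R$ for some $b\in\{0,1\}$ and some set $Q$ of at most two agents in layers $0,\dots,h$.
\end{mylem}
\begin{proof}
By Claim~\ref{claim:probe} and symmetry, assume that $(A,B)=(A^j,B^{j-1})$ has $A_h=B_h=L_h$. Let $O$ be the set of open agents in layers $0,\dots,h$ at which $U=1$ and $A=B=0$. Call $y\in O\cap V_s$ a \emph{seed} if $s=0$, in which case $y=v_j$, or if $F_{s-1,s}(A_{s-1}\vee B_{s-1})(y)=1$.

Add three vertices to the drawing of these layers. Inside circle $0$, join $z_A$ to $v_j,\dots,v_m$ and $z_B$ to $v_1,\dots,v_j$. Outside circle $h$, join $z_\infty$ to all of $V_h$. The graph remains planar. By (P), the vertex $z_A$ together with the agents at which $A>B$ forms a connected set. So does $z_B$ together with the agents at which $B>A$. These two sets are disjoint from each other and from $O$. Every seed is adjacent to both, by construction if $s=0$ and by (P) otherwise.

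Three vertex-disjoint directed paths in $O$ from seeds to layer $h$ would form a $K_{3,3}$ minor with these two sets and $z_\infty$. So, by Menger's theorem, some $Q\subseteq O$ with $|Q|\le2$ meets every directed path in $O$ from a seed to layer $h$.

Under $\omega^{Q\to0}$, the reports of $L$, $A$ and $B$ are unchanged, and those of $U$ can only decrease. Call an agent \emph{excess} if it now reports $1$ under $U$ and $0$ under both $A$ and $B$. An excess agent lies in $O\setminus Q$. If it is not a seed, then monotonicity of its rule gives it an excess parent. An excess agent in layer $h$ would thus be reached from a seed by a path in $O\setminus Q$, which is impossible. Since $A_h=B_h=L_h$, the event $R$ holds.
\end{proof}

\begin{proof}[\emph{\underline{Proof of Theorem~\ref{thm:main}}}]
Let $k=\lceil\log_{4/3}(20w)\rceil$ and $h=\Lambda^k-1$, so that $\Phi(h)\le1.15$ by Lemma~\ref{lem:decay}. Layers $0,\dots,h$ contain at most $N:=w\Lambda^k$ agents. We claim that
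\begin{equation}\label{eq:R}
P(R)\ge p:=\frac{\eps^2}{10N^2}.
\end{equation}
This is clear if $P(L_h\ne U_h)\le0.9$. Otherwise $P(K^A\ge2)\le1.15-0.9=0.25$, and the same holds for $K^B$. So $K^A=K^B=1$ with probability at least $0.4$. There are at most $4N^2$ pairs $(Q,b)$. For each of them, the event $\{\omega^{Q\to b}\in R\}$ is independent of the noise on $Q$, which gives $P(R)\ge\eps^2P(\omega^{Q\to b}\in R)$. Summing over $(Q,b)$ and using Lemma~\ref{lem:two} yields $4N^2P(R)\ge0.4\,\eps^2$. This proves~\eqref{eq:R}.

Apply~\eqref{eq:R} to disjoint blocks of $\Lambda^k$ layers, which have independent noise. With $T_0:=\Lambda^k\lceil1/p\rceil$, the probability that $R$ fails in every block is at most $e^{-\lfloor T/T_0\rfloor}$. Since $k=O(\ln w)$ and $\ln\Lambda=O(\ln(1/\eps))$, we have $T_0\le w^{C\ln(1/\eps)}$ for an absolute $C$. This proves the first assertion. Given any noise for which the reports of $V_T$ do not depend on $X$, every decision rule at $\mathbf{d}$ errs with probability at least $\rho_1$. This proves the second.
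\end{proof}

\begin{proof}[\emph{\underline{Proof of Corollary~\ref{cor:pca}}}]
The space-time graph of the automaton is the grid of width $w$. Write $p_{i,t}=\eps+(1-2\eps)g_{i,t}$, with $g_{i,t}$ nondecreasing and $[0,1]$-valued. Each update is the rule $\one\{\theta_{i,t}<g_{i,t}\}$, with independent $\theta_{i,t}$ uniform on $[0,1]$, followed by the channel $(\eps,\eps)$. Given the $\theta_{i,t}$, the rules are monotone, and Theorem~\ref{thm:main} couples all initial configurations.
\end{proof}

\section{Characterizing the Gains of Full Bias}\label{sec:gains}

\subsection{Fully-biased providers}

\begin{proof}[\emph{\underline{Proof of Proposition~\ref{prop:perc}}}]
Agent $v$ is closed with probability $\alpha_v+\beta_v\ge r_v/\rho_0$. If no open path leads from $V_1$ to $V_T$, the reports of $V_T$ do not depend on $X$. Hence $P_e\ge\rho_1q$. With S-channels and AND rules, all reports are $1$ when $X=1$. When $X=0$, an agent reports $0$ exactly when an open path from $V_1$ ends at it. Taking the AND of the reports of $V_T$ therefore has error $\rho_0q$.
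\end{proof}

\begin{proof}[\emph{\underline{Proof of Theorem~\ref{thm:gains}, inequality~\eqref{eq:full}}}]
Let $a=r/\rho_0\in[r,2r]$. Each layer is entirely closed with probability $a^w$, so $P_e\ge\rho_1(1-e^{-Ta^w})$. This gives the upper bound.

For the lower bound we estimate $q$. Unroll the grid periodically into the plane, and represent $(x,t)$ by the diamond with corners $(x\pm1,t)$ and $(x,t\pm1)$. Fix an agent $y$ in layer $T$. It is closed with probability $a$. Suppose that it is open, and that the set of agents with an open path to $y$ misses layer $1$.

Traverse the outer boundary of the union of their diamonds counterclockwise. This is a cycle of some length $n\ge4$ through the upper right edge of $y$, and half of its edges point to the right. Below each such edge lies a parent of the set that is not in the set, and is therefore closed. One diamond lies below at most two edges. The distinct diamonds along any $w$ consecutive edges represent distinct agents, since the period is $2w$.

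If $n\le w$, there are at most $3^n$ possible cycles, each requiring at least $n/4$ specified agents to be closed. If $n>w$, then by averaging, some $w$ consecutive edges include at least $w/2$ that point to the right. Up to the period, there are at most $3wT\cdot3^w$ such arcs, each requiring at least $w/4$ specified agents to be closed. With $z:=3a^{1/4}\le4r^{1/4}$,
\[
q\le a+\sum_{n\ge4}z^n+3wTz^w .
\]
For $T=\lceil r^{-w/8}\rceil$, the last term is at most $6w(4r^{1/8})^w$. So $q\to0$ as $r\to0$, uniformly in $w$, and Proposition~\ref{prop:perc} completes the proof.
\end{proof}

\subsection{Partially biased and unbiased providers}

\begin{proof}[\emph{\underline{Proof of Theorem~\ref{thm:gains}, inequality~\eqref{eq:partial}}}]
The upper bound follows from Theorem~\ref{thm:main}, since $1-e^{-1}>\frac12$. For the lower bound, let $\eta=\max\{\alpha,\beta\}$ and $M=\lceil\eta^{-1/3}\rceil$. We may assume that $M\ge81$.

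\emph{Step 1: A recursive program.} A program is a word in three letters, executed simultaneously by parallel strands that each carry a bit. The letter $\mathsf W$ keeps the bit. The letter $\mathsf S$ splits each strand into three adjacent copies. The letter $\mathsf J$ joins, by majority, the three strands that stem from the matching $\mathsf S$. For $j\ge0$ and $k\ge1$, define the \emph{blocks}
\[
N_{j,0}:=\mathsf W,\qquad N_{j,k}:=\mathsf S\ N_{0,j'}\ (N_{j+1,k-1})^M\ N_{0,j'}\ \mathsf J,\qquad j':=\min\{j,k-1\}.
\]
The block $N_{j,k}$ has at least $M^k$ letters. Its two \emph{spacers} $N_{0,j'}$ give the strands time to move apart before they split further, and to come together again.

\emph{Step 2: A layout on the line.} Consider a moment between two letters of a block $N_{j,k}$ with $k\ge1$, at distance $\tau\ge1$ from its nearer end. Give each running copy of the block an interval of length
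\[
\lambda_{j,k}(\tau):=\min\Big\{3^k,\ 81\sqrt\tau,\ \max\big\{3^{j+1},\,3^{3-j}\sqrt\tau\big\}\Big\}\ \ge3,
\]
and divide it into three equal lanes. A lane holds either a single strand at its center, or the interval of a sub-block, centered in the lane.

We check that the sub-blocks fit. The distance $\tau'$ to the nearer end of a sub-block is at most $\tau$. For a spacer,
\[
3\lambda_{0,j'}(\tau')\le\min\{3^{j'+1},81\sqrt\tau\}\le\lambda_{j,k}(\tau).
\]
Inside a copy of $N_{j+1,k-1}$ we have $\tau\ge M^{j'}$, so $\sqrt\tau\ge9^{j'}$. If $j'=j$, then $3^{3-j}\sqrt\tau\ge3^{j+3}$, and
\[
3\lambda_{j+1,k-1}(\tau')\le\min\{3^k,\ 3^{3-j}\sqrt\tau\}\le\lambda_{j,k}(\tau).
\]
If $j'=k-1<j$, then $\lambda_{j,k}(\tau)=3^k\ge3\lambda_{j+1,k-1}(\tau')$. So the strands of $N_{0,k}$ keep their order, stay at least $1$ apart, and remain in a fixed interval of length $3^k$.

The strands also move at bounded speed. During one letter, a length $\lambda$ changes by at most $81/\sqrt\tau\le81^2/\lambda$. The $l$-th innermost interval around a strand has length at least $3^l$. So a strand moves by at most $27+\sum_{l\ge1}81^2\,3^{-l}$ per letter, where the term $27$ accounts for a split or a join.

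\emph{Step 3: Embedding in the grid.} Use $30$ columns per unit of length. For $\mathsf W$, connect the old and new positions of each strand by a segment. For $\mathsf S$, first branch each strand into three that are $10$ columns apart, and then do the same. The segments stay at least $10$ columns apart. By the speed bound, a constant number of layers suffices to follow them by disjoint paths of copying agents.

For $\mathsf J$, reverse the motion until the three bits $b_1,b_2,b_3$ sit at neighboring agents. Four more layers compute their majority:
\[
(b_1,b_2,b_3)\to(b_1,\ b_1\wedge b_2,\ b_2\wedge b_3,\ b_3)\to(b_1,\ g,\ b_3)\to(b_1\vee g,\ g\vee b_3)\to(b_1\vee g)\wedge(g\vee b_3),
\]
where $g=(b_1\wedge b_2)\vee(b_2\wedge b_3)$. Unused agents copy either parent. Thus $N_{0,k}$ runs on the grid of width $w$ whenever $15\cdot3^k\le w$.

\emph{Step 4: The error.} Each single wait, split or join uses at most $\kappa$ agents, for an absolute constant $\kappa$, and so is corrupted with probability at most $\kappa\eta$. We claim that every block changes its input bit with probability at most $3\kappa\eta$, for either input. This holds for $k=0$. For $k\ge1$, an error requires a corrupted split or join, or errors in two of the three independent lanes. Each lane runs $M+2$ blocks with smaller $k$. By induction, the probability of error is at most
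\[
2\kappa\eta+3\big(3\kappa\eta(M+2)\big)^2\le3\kappa\eta
\]
for small $\eta$, because $(M+2)^2\eta\to0$.

If $w\ge2025$, take $k=\lfloor\log_3(w/15)\rfloor\ge\frac12\log_3w$. The depth is then at least $M^k\ge w^{\ln(1/\eta)/(6\ln3)}$. If $w<2025$, a single path of $\lceil\eta^{-1/2}\rceil$ copying agents has error at most $2\sqrt\eta$. In both cases the depth is at least $w^{\frac1{16}\ln(1/\eta)}$, and $P_e\le\rho_1/2$ when $r_0$ is small.
\end{proof}

\begin{proof}[\emph{\underline{Proof of Corollary~\ref{cor:infinite}}}]
Run $N_{0,k}$ from the source. All the agents that it uses are descendants of the source, so they lie in the given grid. The least error from a layer is nondecreasing in the index of the layer, and $k$ is arbitrary. Hence, for every $T$, some assignment of rules to the first $T$ layers has error at most $3\kappa\eta$ from each of them. There are finitely many assignments for each $T$, so K\"onig's lemma gives a single assignment that works for all layers.
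\end{proof}

\section{Conclusions}

We studied the effect of bias when the providers of a rational agent depend on one another through a network. In a planar layered network of monotone agents, graph-blind or not, errors of both kinds erase the truth within a depth polynomial in the width. On the grid, at a small error rate $r$, the reach is $(1/r)^{\Theta(\ln w)}$ with unbiased providers and $(1/r)^{\Theta(w)}$ with fully-biased ones. In this setting, the advantage of full bias found in~\cite{KE} survives dependence and becomes a separation between polynomial and exponential reach.

Two quantitative questions remain. We have not determined the constant in the exponent of the polynomial. Also, the two exponents in~\eqref{eq:partial} are of the same order only when $\ln\alpha$ and $\ln\beta$ are comparable. The exact way in which the reach passes from polynomial to exponential, as $\beta\to0$ with $\alpha$ fixed, is open.

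\end{document}
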